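# Self-Organized Logarithmic Forgetting in a Wide Recurrent Network with SGD-Trained Gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** How slowly a recurrent network forgets depends on the tail of its distribution of time scales. Livi's anti-collapse theory obtains light tails and power-law tails from a postulated stochastic model. It leaves open whether training can sustain a third, *log-regular* class, in which forgetting is slower than any power. We prove that it can, in a network whose population dynamics we derive from stochastic gradient descent.

The network is diagonal, its gates do not depend on the input, and only the gate biases are trained. Its neurons have equal readout weights and see one weak Gaussian signal through independent noise. The target is a delayed linear filter satisfying a mild summability condition. Sequences have an infinite past, and the width tends to infinity before the training time $t$.

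Three numbers determine the phase: the total gain $G$ of the target, the readout gain $A$, and a temperature $D$ proportional to the learning rate times the loss. Suppose that $D$ is constant, as it is when label noise dominates or the learning rate is divided by the loss. Then, throughout the region $D<G<D+A$, an explicit fraction of the neurons escapes to time scales of order $t$. The others organize themselves into the log-regular tail $2D/(A\log\tau)$. We also determine the spectrum and the forgetting envelope on the whole window $1\ll\tau\ll t$, where both follow a cotangent law in $\log\tau/\log t$. Neither heavy-tailed forcing nor fine tuning is needed.

## 1 Introduction

In a gated recurrent neural network (RNN), each neuron retains information over its own time scale $\tau$. The distribution of these time scales, or *spectrum*, determines an envelope $f(\ell)$, which measures how much gradient information survives a lag $\ell$ [2, 3]. Livi [1] distinguishes three classes of spectra. A concentrated spectrum gives effectively exponential forgetting. A density tail $\tau^{-1-\beta}$ gives an envelope of order $\ell^{-\beta}$. A log-regular tail $\tau^{-1}(\log\tau)^{-1-\vartheta}$ gives an envelope of order $(\log\ell)^{-\vartheta}$.

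The third class has the longest reach, and it is the one that the model of [1] does not produce. In that model a representative log-rate follows a jump diffusion with prescribed coefficients, and log-regular tails appear only as an ansatz at the boundary $\beta\downarrow0$. Livi suggests that this boundary may be too fragile to occupy, and asks whether another model, or an actual training process, can hold it as a non-degenerate phase. Livi and Bianchi [4] later showed, within the same framework, that approaching it costs both stability and responsiveness to control.

We answer the question affirmatively for a network whose gates are trained by stochastic gradient descent (SGD). The new ingredient is that the neurons share one residual. A slow neuron is pulled back only by the part of the target that faster neurons leave unexplained. If this pull exceeds the gradient noise, slow neurons return, explain more of the target, and weaken the pull. If it falls short, neurons leave and the pull recovers. This feedback pins the tail exponent at $\beta=0$.

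Let $S_t(x)$ be the fraction of neurons with $\log\tau>x$ at training time $t$. In the setting of the abstract, with constant temperature and $D<G<D+A$, we prove that

$$
S_t(\log\tau)=1-\frac{G-D}{A}+\frac{2D}{A}\,\frac{\pi}{\log t}\cot\!\Big(\pi\frac{\log\tau}{\log t}\Big)+o\Big(\frac1{\log\tau}+\frac1{\log(t/\tau)}\Big)
\tag{1}
$$

as $\tau\to\infty$ and $t/\tau\to\infty$.

**Contributions.** All statements concern the network of Section 3 in its large-width limit.

- *A stochastic model derived from training.* We obtain the evolution of the spectrum from the discrete SGD recursion (Theorem 4.1). Its coefficients are explicit and depend on the spectrum itself. It has no jumps.

- *A log-regular phase.* At constant temperature, the law (1) holds on an open set of parameters and from every compactly supported initialization (Theorem 4.2). The neurons that do not escape have a log-regular spectrum with $\vartheta=1$, and their envelope decays as $1/\log\ell$. No stationarity is assumed. If the temperature varies, the same law holds up to an error proportional to the variation.

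- *The boundaries of the phase.* For delayed targets at constant temperature, the tail is a power law when $G>D+A$, and all neurons escape when $G\le D$ (Proposition 4.1).

The main difficulty is that neurons interact nonlocally across time scales. We know of no comparison principle or free energy for the resulting equation, and we do not know whether the bulk of the spectrum converges. The proof instead traps the solution between two barriers at once. If it touched one of them, the other would supply the bound needed to show, by a Harnack inequality, that the interaction is effectively local at the contact point.

**Paper structure.** Section 2 discusses related work. Section 3 defines the network and its training. Section 4 states the limiting dynamics and the phase structure, and Section 5 derives the envelope law. Section 6 discusses limitations. Appendices A–D contain the remaining proofs.

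## 2 Related Work

The closest work is the theory of effective learning rates, learnability and anti-collapse [1–4], from which we take the spectrum, the envelope and the question. There the population dynamics is a modeling hypothesis, and stationarity is assumed. Learning dynamics have been analyzed for linear RNNs that acquire one or a few time scales [5, 6]. Other studies obtain long time scales without fine tuning through adaptation or gain feedback [7, 8]. To our knowledge, a log-regular spectrum has not previously been derived from SGD.

Our large-width limit uses the standard mean-field approach [9], at a step size for which gradient noise survives as in [10]. It is known that state-dependent gradient noise can produce power-law stationary distributions, or drive parameters toward sets where the noise vanishes [11, 12]. The two outer phases in Proposition 4.1 are instances of this single-particle effect. The phase between them is collective.

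The mechanism has a classical analogue in counterion condensation around a charged cylinder [15, 16], with $\tau$ playing the role of the squared radius. The local, stationary version of our tail equation is the cylindrical Poisson–Boltzmann equation. Its trigonometric solution is due to Alfrey, Berg and Morawetz [13] and to Fuoss, Katchalsky and Lifson [14]. Related time-dependent problems include counterions near a plate [17] and ranked diffusions, in which part of the mass can also escape [18]. Our contribution is to show that SGD generates a nonlocal version of this structure, and to prove that its time-dependent solution follows the classical profile.

## 3 Conceptual framework

### 3.1 Network and task

Let $\xi_j$ and $\nu^q_j$, for $j\le0$ and $1\le q\le H$, be independent standard Gaussian inputs. Neuron $q$ evolves by

$$
h^q_j=(1-s_q)h^q_{j-1}+s_q\tanh(\chi\xi_j+\nu^q_j),\qquad s_q=\frac1{1+e^{x_q}},
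\tag{2}
$$

and is run from the infinite past. This is the DiagGate architecture of [1] without recurrent mixing and with gates determined by their biases $-x_q$. The number $\chi>0$ is the weight of the common signal in each neuron's input.

Put $\gamma_1=\mathbb E\tanh'(\nu^1_0)$ and $\gamma_2=\mathbb E\tanh^2(\nu^1_0)$. The output and the target are

$$
\hat y=\frac{A}{\gamma_1\chi H}\sum_{q=1}^H h^q_0,\qquad y^\star=\sum_{\ell\ge0}k_\ell\,\xi_{-\ell}+\sigma Z,
\tag{3}
$$

where $A,\sigma>0$ and $Z$ is an independent standard Gaussian. The *total gain* of the target is $G=\sum_\ell k_\ell$. We call the target *delayed* if $k_0=k_1=0$, as in the regression task of [1].

### 3.2 Spectrum and envelope

We write $\tau=e^x$ throughout. A neuron with parameter $x$ applies the filter

$$
\phi_x(\ell)=\frac{\tau^\ell}{(1+\tau)^{\ell+1}},\qquad \ell\ge0,
$$

whose mean lag is $\tau$. For large $\tau$, this differs from the effective time scale of [1] by a bounded amount. The state Jacobian is diagonal, so the transport factor over a lag $\ell$ is exactly $(1+e^{-x})^{-\ell}$. For a spectrum $\rho_t$, that is, a probability law for $x$, we define

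$$
S_t(x)=\rho_t\big((x,\infty)\big),\qquad f_t(\ell)=\int(1+e^{-x})^{-\ell}\rho_t(dx).
\tag{4}
$$

Up to the scalar learning rate, $f_t$ is the intensive envelope of [1].

### 3.3 Training time and assumptions

At iteration $n$ we draw a fresh sequence and take one SGD step on $\frac12(y^\star-\hat y)^2$ in the variables $x_1,\dots,x_H$, with learning rate $\mu_n$. The training-time increment and the normalized learning rate are

$$
\Delta t_n=\frac{A\mu_n}{H},\qquad \theta_n=\frac{\gamma_2\,\Delta t_n}{8\gamma_1^2\chi^2}.
\tag{5}
$$

Let $\rho^H_t$ be the empirical distribution of the $x_q$ at training time $t$. We consider three protocols, in which $D$ and $\theta$ are positive constants.

- **(P1) Constant step, dominant label noise:** $\theta_n=D/\sigma^2$, and $\sigma\to\infty$ with $H$.
- **(P2) Loss-normalized step:** $\sigma$ is fixed, and $\theta_n$ is $D$ divided by the current population mean squared error.
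- **(P3) Constant step, fixed label noise:** $\sigma$ is fixed and $\theta_n=\theta$.

The following assumptions are in force throughout.

**Assumption 3.1 (Summable target).** For some $\delta\in(0,1]$, $\sum_\ell(1+\ell)^\delta|k_\ell|<\infty$.

**Assumption 3.2 (Width and initialization).** As $H\to\infty$, we have $\chi\to0$ and $\chi^2H\to\infty$. The measures $\rho^H_0$ are supported in a fixed compact set and converge weakly to $\rho_0$.

Thus the signal is weak in each neuron but can be recovered by the population.

## 4 Coarse-grained stochastic model and phase structure

### 4.1 The stochastic model generated by SGD

For a spectrum $\rho$, let $\hat k=A\int\phi_x\,\rho(dx)$ be the filter that the network implements. With $\dot\phi_x=\partial_x\phi_x$ and the $\ell^2$ inner product, set

$$
b(x,\rho)=\langle k-\hat k,\dot\phi_x\rangle,\qquad g(x)=\frac{8\tau^2}{(1+2\tau)^3},\qquad \mathcal E(\rho)=\sigma^2+\|k-\hat k\|_2^2.
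\tag{6}
$$

**Theorem 4.1 (Large-width limit).** Under each of the three protocols, $\rho^H_t$ converges weakly in probability, uniformly on bounded time intervals, to the law $\rho_t$ of the unique solution of

$$
dX_t=b(X_t,\rho_t)\,dt+\sqrt{2D_t\,g(X_t)}\,dW_t,\qquad X_0\sim\rho_0.
\tag{7}
$$

The temperature is $D_t=D$ under (P1) and (P2), and $D_t=\theta\,\mathcal E(\rho_t)$ under (P3).

The proof is in Appendix A. In every case $D_t$ stays in a compact subset of $(0,\infty)$.

### 4.2 Log-regular regime

For $0<x<\Lambda=\log t$, write

$$
U_\Lambda(x)=\frac\pi\Lambda\cot\frac{\pi x}\Lambda,\qquad d=\min(x,\Lambda-x).
$$

The limit $d\to\infty$ describes the window $1\ll\tau\ll t$.

**Theorem 4.2 (Self-organized spectrum).** Let $\rho_t$ be as in Theorem 4.1, and let $D>0$ satisfy

$$
\max(0,k_0-k_1)<G-D<A.
\tag{8}
$$

Put $m_*=1-(G-D)/A$ and $C_*=2(1+D/A)/\inf_tD_t$. For every $\varepsilon>0$ there is $d_\varepsilon$ such that, whenever $d\ge d_\varepsilon$,

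$$
\Big|S_t(x)-m_*-\frac{2D}A\,U_\Lambda(x)\Big|\le\frac\varepsilon d+C_*\sup_{t'\ge t^{1/3}}|D_{t'}-D|.
\tag{9}
$$

Under (P1) and (P2) we take $D$ to be the temperature of the protocol, and the last term vanishes. Under (P3) it tends to zero if the loss converges and $D=\lim D_t$.

For a delayed target, (8) reads $D<G<D+A$. In particular, if the readout is large enough to reproduce the target's gain, so that $A\ge G>0$, then (8) holds at *every* temperature $0<D<G$.

**Corollary 4.1 (Log-regular tail).** Assume (8).

(i) Suppose that $D_t\to D$. Then every weak limit point $\pi_\infty$ of the law of $\tau$ on $[0,\infty]$ satisfies

$$
\pi_\infty(\{\infty\})=m_*,\qquad \pi_\infty\big((\tau,\infty)\big)\sim\frac{2D}{A\log\tau}\quad(\tau\to\infty).
\tag{10}
$$

(ii) Suppose that $D_t\equiv D$. Then the escaping neurons have time scales of order $t$:

$$
\lim_{n\to\infty}\limsup_{t\to\infty}\big|\mathbb P(|X_t-\log t|\le n)-m_*\big|=0.
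$$

Moreover, the density $\bar p_t$ of $\tau$, averaged over training times in $[t,2t]$, satisfies

$$
\bar p_t(\tau)\sim\frac{2D}{A\tau}\left(\frac{\pi}{\Lambda\sin(\pi\log\tau/\Lambda)}\right)^2\qquad(d\to\infty).
\tag{11}
$$

For $1\ll\log\tau\ll\log t$, the density (11) becomes $(2D/A)\,\tau^{-1}(\log\tau)^{-2}$. This is the log-regular ansatz of [1], with $\vartheta=1$ and an explicit amplitude.

**Mechanism.** The following calculation is heuristic; the proof is in Appendices B–D. For a slow neuron, both the drift and the variance in (7) are of order $1/\tau$. Their ratio sets a local tail exponent

$$
\beta(x)\approx\frac{G-A(1-S_t(x))}{D}-1=\frac AD\,\big(S_t(x)-m_*\big).
$$

The numerator of the first fraction is the gain left unexplained by faster neurons. Time scales $\tau\ll t$ have had time to equilibrate, which gives $S_t''\approx-\beta S_t'$. Hence

$$
\beta''+\beta\beta'\approx0.
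\tag{12}
$$

The exponent is positive and of order one in the bulk. It is negative and of order one near $x=\log t$, where the surplus neurons accumulate. On a long interval, the solution of (12) that matches both ends is $2U_\Lambda$.

### 4.3 Phase boundaries

**Proposition 4.1 (Outer phases).** Suppose that $D_t\equiv D$ and $k_0\le k_1$.

(i) If $G>D+A$ and $\beta=(G-A)/D-1$, there is $C$ such that, for all $x\ge0$,

$$
C^{-1}e^{-\beta x}\le\liminf_{t\to\infty}S_t(x)\le\sup_tS_t(x)\le Ce^{-\beta x}.
$$

(ii) If $G\le D$, then $S_t(x)\to1$ for every $x$.

Increasing the readout gain therefore lowers $\beta$ until it reaches zero at $A=G-D$. Any further increase leaves the exponent at zero and enlarges the escaping fraction. Table 1 summarizes the three phases.

| Regime | Condition | Escaping fraction | Retained mass above $\tau$ |
|---|---|---|---|
| Power-law | $G>D+A$ | $0$ | $\asymp\tau^{-\beta}$ |
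| Log-regular | $D<G<D+A$ | $1-(G-D)/A$ | $\sim 2D/(A\log\tau)$ |
| Escaping | $G\le D$ | $1$ | $0$ |

*Table 1. Long-time phases for a delayed target at constant temperature. The line $G=D+A$ is not treated.*

## 5 Envelope decay law from the tail spectrum

**Corollary 5.1 (Logarithmic forgetting).** Assume (8). If $D_t\equiv D$, then

$$
f_t(\ell)=m_*+\frac{2D}{A}\,\frac{\pi}{\log t}\cot\!\Big(\pi\frac{\log\ell}{\log t}\Big)+o(1/d)
\tag{13}
$$

as $d=\min(\log\ell,\log(t/\ell))\to\infty$. If only $D_t\to D$, then the neurons with finite time scales in any limit spectrum contribute $(1+o(1))\,2D/(A\log\ell)$ to its envelope.

*Proof.* Let $Y_\ell$ have distribution function $(1+e^{-x})^{-\ell}$. By (4), $f_t(\ell)=\mathbb E\,S_t(Y_\ell)$. Bernoulli's inequality gives

$$
\mathbb P(|Y_\ell-\log\ell|>v)\le2e^{-v}.
$$

Take $v=\sqrt d$. On the interval $|x-\log\ell|\le\sqrt d$, the function $U_\Lambda$ varies by $O(d^{-3/2})$, so (9) gives (13). The same argument with $v=\sqrt{\log\ell}$, applied to (10), proves the second statement. ∎

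The law can also be read from the network's output. The step response is exactly $\sum_{j<\ell}\hat k_j=A(1-f_t(\ell))$. At constant temperature and for $1\ll\log\ell\ll\log t$, it therefore equals

$$
G-D-(1+o(1))\frac{2D}{\log\ell}.
$$

The logarithmic term depends only on the temperature. It is present even when the target has finite memory.

## 6 Discussion

The log-regular class is a phase of the training dynamics studied here. In a model with prescribed coefficients, $\beta=0$ requires an exact balance between drift and noise. Here the drift depends on the spectrum through the residual, and the population reaches that balance by shedding surplus neurons. Our results are consistent with the theorems of [1, 4], whose generator has no such feedback.

The full envelope includes the plateau $m_*$ contributed by the escaping neurons. Even without it, the retained neurons forget more slowly than any power. Under the relation $N(\ell)\asymp f(\ell)^{-\kappa_\alpha}$ of [2], their envelope corresponds to a sample requirement polylogarithmic in the lag. We have not verified the statistical hypotheses of that relation for this network.

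**Future directions.**

*Constant steps at fixed label noise.* Under (P3), the bound (9) is unconditional, but the exact tail (10) requires convergence of the loss. We have not proved that convergence.

*Richer networks.* Unequal input overlaps, trained readouts, recurrent mixing and adaptive optimizers all change the tail equation and are not covered.

*Finite size.* We take infinite sequences and send the width to infinity first. It remains to determine how wide a network, and how long its training sequences, must be to display (1) over a given range of time scales.

## Appendix A. From stochastic gradient descent to the generator

This appendix proves Theorem 4.1.

### A.1 Filter identities

Direct differentiation and a geometric sum give

$$
\dot\phi_x(\ell)=\phi_x(\ell)\frac{\ell-\tau}{1+\tau},\qquad \langle\phi_x,\phi_{x'}\rangle=\frac1{1+\tau+\tau'},
\tag{A1}
$$

where $\tau'=e^{x'}$. Hence $\|\phi_x\|_1=1$, $\|\dot\phi_x\|_1\le2$ and $\|\dot\phi_x\|_2^2=g(x)/4$. Also,

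$$
b(x,\rho)=\langle k,\dot\phi_x\rangle+A\int\frac{\tau}{(1+\tau+\tau')^2}\,\rho(dx').
\tag{A2}
$$

The functions $\langle k,\phi_x\rangle$, $\langle\phi_x,\phi_{x'}\rangle$ and $\sqrt{g(x)}$ are bounded, with bounded derivatives of all orders. The coefficients of (7) are therefore bounded and Lipschitz in $x$ and in the Wasserstein distance. A McKean–Vlasov equation with such coefficients has a unique solution [19, Section 4.2].

### A.2 Moments of one step

Condition on the current parameters, with empirical law $\rho$, and drop the index $n$. All error terms below are uniform in these parameters. Let $r=y^\star-\hat y$ and $\dot h^q=\partial_{x_q}h^q_0$. The increment of $x_q$ is

$$
\Delta_q=\frac{\Delta t}{\gamma_1\chi}\,r\,\dot h^q.
$$

Given $\xi=(\xi_j)$, the pairs $(h^q_0,\dot h^q)$ are bounded and independent over $q$. Taylor's formula gives

$$
\mathbb E[\tanh(\chi\xi_j+\nu^q_j)\mid\xi]=\gamma_1\chi\xi_j+O(\chi^2\xi_j^2).
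$$

The $\ell^1$ bounds on the filters and Hoeffding's inequality now yield, in every $L^p$ with $p<\infty$,

$$
r=r_0+O\big(\chi+(\chi^2H)^{-1/2}\big),\qquad \dot h^q=\sum_\ell\dot\phi_{x_q}(\ell)\tanh\nu^q_{-\ell}+O(\chi).
\tag{A3}
$$

Here $r_0=\sum_\ell(k_\ell-\hat k_\ell)\xi_{-\ell}+\sigma Z$ is centered Gaussian with variance $\mathcal E(\rho)$, and is independent of the $\nu^q$.

For the mean, only neuron $q$ contributes to the conditional covariance of $r$ and $\dot h^q$. Thus

$$
\mathbb E[r\dot h^q]=\mathbb E\big[\mathbb E[r\mid\xi]\,\mathbb E[\dot h^q\mid\xi]\big]+O\Big(\frac1{\chi H}\Big)=\gamma_1\chi\,b(x_q,\rho)+O\Big(\chi^2+\frac1{\chi H}\Big).
$$

The error is $o(\chi)$ and does not involve $\sigma$.

For the second moment, (A3) gives $\mathbb E[r^2(\dot h^q)^2]=\mathcal E(\rho)\big(\gamma_2g(x_q)/4+o(1)\big)$. Write $D(\rho)$ for the temperature in Theorem 4.1. In each protocol, $\theta_n\mathcal E(\rho)=D(\rho)+o(1)$ is bounded. By (5),

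$$
\mathbb E\Delta_q=\big(b(x_q,\rho)+o(1)\big)\Delta t,\qquad \mathbb E\Delta_q^2=\big(2D(\rho)g(x_q)+o(1)\big)\Delta t,\qquad \mathbb E|\Delta_q|^p=O(\Delta t^{p/2}).
\tag{A4}
$$

Finally, for numbers $|a_q|\le1$, conditional independence gives $H^{-1}\sum_qa_q\dot h^q=O(\chi+H^{-1/2})$ in $L^4$. Therefore

$$
\mathbb E\Big(H^{-1}\sum_qa_q\Delta_q\Big)^2=o(\Delta t).
\tag{A5}
$$

### A.3 Passage to the limit

Let $\varphi$ have bounded first, second and third derivatives. By Taylor's formula, (A4) and (A5), one increment of $\int\varphi\,d\rho^H$ has conditional mean

$$
\Delta t\Big(\int\big(b\varphi'+D(\rho^H)g\varphi''\big)\,d\rho^H+o(1)\Big)
$$

and conditional variance $o(\Delta t)$. Doob's inequality then gives

$$
\int\varphi\,d\rho^H_t=\int\varphi\,d\rho^H_0+\int_0^t\!\!\int\big(b\varphi'+D(\rho^H_{t'})g\varphi''\big)\,d\rho^H_{t'}\,dt'+o(1)
$$

in probability, uniformly on bounded time intervals.

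The integrand is bounded, and the choice $\varphi(x)=\sqrt{1+x^2}$ gives compact containment. The paths are therefore tight, and every limit is a continuous solution of this identity without the error term.

Freeze the coefficients along such a limit. They are smooth in $x$ with bounded derivatives, so the backward Kolmogorov equation has $C^2_b$ solutions for smooth compactly supported terminal data. By duality, the limit is the law of the corresponding diffusion. It thus solves (7), and uniqueness completes the proof. ∎

## Appendix B. The nonlocal tail equation

Primes now denote spatial derivatives. Let $w$ be the probability density whose distribution function is $(1+e^{-y})^{-2}$. It satisfies $w(y)\le2e^{-|y|}$.

The forward equation of (7) is locally uniformly parabolic, with coefficients smooth in $x$ and Lipschitz in $t$. For $t>0$, the function $S$ is therefore a classical solution of

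$$
\partial_tS=D_t(gS')'-bS'=D_tg\,(S''+cS'),\qquad c=\frac{g'}g-\frac b{D_tg}.
\tag{B1}
$$

**Lemma B.1 (Drift and end estimates).**

(i) On each half-line $x\ge x_-$, uniformly in $t$,

$$
c=-1+\frac{G-A+A\,(w*S_t)(x)}{D_t}+O(e^{-\delta x}).
$$

(ii) There is $C$ such that $S_t(x)\le C(1+t)e^{-x}$ for all $t$ and $x$.

(iii) If $m>\max(0,k_0-k_1)/A$, there is $K$ such that $1-S_t(x)\le m+Ke^x$ for all $t$ and $x$.

*Proof.* (i) With $s=1/(1+\tau)$, identity (A1) gives

$$
\tau\dot\phi_x(\ell)=(1-s)^{\ell+1}\big(s(\ell+1)-1\big).
$$

Hence $|\tau\dot\phi_x(\ell)+1|\le2\min(1,s(\ell+1))$, and Assumption 3.1 yields $\tau\langle k,\dot\phi_x\rangle=-G+O(e^{-\delta x})$. Next, uniformly in $x'$,

$$
\frac{\tau^2}{(1+\tau+\tau')^2}=(1+e^{x'-x})^{-2}+O(e^{-x}).
$$

The main term integrates against $\rho_t$ to $1-w*S_t$. Substitute these estimates in (A2), and use $\tau g=1+O(e^{-x})$ and $g'/g=-1+O(e^{-x})$.

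(ii) The drift of $e^{X_t}$ is $\tau(b+D_tg)$, which is bounded. Thus $\mathbb Ee^{X_t}\le C(1+t)$, and Markov's inequality applies.

(iii) Put $F=1-S$, which also solves (B1). Take $K$ so large that $Ke^x\ge1$ for $x\ge\min\operatorname{supp}\rho_0-1$. The coefficients of (7) are bounded. Hence $F<m+Ke^x$ for small $t$, and also for very negative $x$ on any bounded time interval.

If the claim fails, there is therefore a first contact at some $t>0$ and finite $x$. At that point,

$$
F\ge m,\qquad \tau\le1/K,\qquad F'=K\tau,\qquad F''\le K\tau,\qquad \partial_tF\ge0.
$$

As $\tau\to0$, (A1) gives $\langle k,\dot\phi_x\rangle=(k_1-k_0)\tau+O(\tau^2)$. Restricting the integral in (A2) to $x'\le x$, we obtain

$$
b\ge(k_1-k_0+Am)\tau-O(\tau^2).
$$

The coefficient of $\tau$ is positive, whereas $g+g'=O(\tau^2)$. For large $K$ it follows that $\partial_tF\le K\tau\,[D_t(g+g')-b]<0$, a contradiction. ∎

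## Appendix C. Two-sided comparison and the cotangent profile

This appendix contains the central argument. Its notation is local, except for the kernel $w$. The variable $L$ will be the logarithm of training time, up to a constant. For $1\le y\le L-1$, write $z=L-y$ and $d=\min(y,z)$.

**Proposition C.1 (Cotangent profile).** Let $M\ge1$, $a\in(0,1]$ and $\delta>0$, and let $\omega:[0,\infty)\to[0,M]$ be continuous and nonincreasing. Let $u(L,y)$ be a $C^{1,2}$ function, defined for all large $L$ and all $y\in\mathbb R$, with $|u|\le M$. Suppose that, for $1\le y\le L-1$,

$$
e^{-z}\partial_Lu=\alpha\,(u''+cu'),\qquad M^{-1}\le\alpha\le M,\qquad |c|\le M,
\tag{C1}
$$

$$
|c-w*u|\le Me^{-\delta y}+\omega(L),
\tag{C2}
$$

and that

$$
u(L,1)\ge a,\qquad u(L,L-1)\le-a.
\tag{C3}
$$

Then, for every $\varepsilon\in(0,1]$ and all sufficiently large $d$,

$$
|u(L,y)-2U_L(y)|\le\frac{2\varepsilon}d+2\omega(L/2).
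$$

### C.1 The interaction is local at a contact point

**Lemma C.1 (Localization).** For all $C_1,\eta>0$ there is $d_0=d_0(M,C_1,\eta)$ with the following property. Let $(L_*,y_*)$ have $d_*\ge d_0$, and let $\mu\ge1/d_*$, $\varsigma\in\{-1,1\}$ and $u_*=u(L_*,y_*)$. Suppose that

$$
|u|\le C_1\mu,\qquad \varsigma(u-u_*)\ge-C_1\mu/\sqrt{d_*}
$$

on the rectangle

$$
Q=[L_*-e^{-z_*},L_*]\times[y_*-\sqrt{d_*},\,y_*+\sqrt{d_*}].
$$

Then $|(w*u)(L_*,y_*)-u_*|\le\eta\mu$.

*Proof.* For $-1\le s\le0$ and $|y|\le\sqrt{d_*}$, define

$$
\tilde u(s,y)=\frac{\varsigma}{\mu}\big(u(L_*+se^{-z_*},y_*+y)-u_*\big)+\frac{C_1}{\sqrt{d_*}}.
$$

Then $0\le\tilde u\le3C_1$, $\tilde u(0,0)=C_1/\sqrt{d_*}$, and

$$
\partial_s\tilde u=\alpha\exp(se^{-z_*}-y)\,(\tilde u''+c\tilde u').
$$

Fix $n\le\sqrt{d_*}-1$. On $[-1,0]\times[-n-1,n+1]$, this equation has bounded coefficients and is uniformly parabolic, with bounds depending only on $M$ and $n$. The Harnack inequality and the interior Hölder estimate of Krylov and Safonov [20] give, for $|y|\le n$ and $0<s\le1/2$,

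$$
\tilde u(-s,y)\le C(M,n,s)\,\tilde u(0,0),\qquad |\tilde u(0,y)-\tilde u(-s,y)|\le C(M,n)\,s^{\gamma}\sup\tilde u,
$$

where $\gamma=\gamma(M,n)>0$. Taking first $s$ small and then $d_*$ large makes $\sup_{|y|\le n}\tilde u(0,y)$ arbitrarily small.

Split the convolution at distances $n$ and $\sqrt{d_*}$. Since $\int_{|y|>n}w\le4e^{-n}$,

$$
\frac{|w*u-u_*|}\mu\le\frac{C_1}{\sqrt{d_*}}+\sup_{|y|\le n}\tilde u(0,y)+12C_1e^{-n}+8Md_*e^{-\sqrt{d_*}}.
$$

Choose $n$, then $s$, then $d_0$. ∎

### C.2 Construction of the barrier

Fix $\varepsilon\in(0,1]$. On $(0,1)$, define

$$
V(v)=\pi\,\frac{2\cos\pi v-\varepsilon}{\sin\pi v}=\frac{2-\varepsilon}v-\frac{2+\varepsilon}{1-v}+V_0(v).
$$

The remainder $V_0$ is bounded in $C^2[0,1]$ by an absolute constant. Differentiation gives

$$
-V'=\pi^2\,\frac{2-\varepsilon\cos\pi v}{\sin^2\pi v},\qquad V''+VV'=\pi^3\varepsilon\,\frac{1+\cos^2\pi v-\varepsilon\cos\pi v}{\sin^3\pi v}>0.
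\tag{C4}
$$

We modify the two poles of $V$. For parameters $K,N>0$ and $\lambda\ge2$, let

$$
P(y)=\frac{2-\varepsilon}{y+K\sqrt y},\qquad E(y)=\frac a2e^{-\lambda y},\qquad \psi(z)=\frac{2+\varepsilon}z+\frac N{z^{3/2}},
$$

and set

$$
B(y)=B_L(y)=P(y)+E(y)-\psi(L-y)+\frac1LV_0(y/L).
$$

**Lemma C.2 (Barrier).** There are an absolute constant $C_0$ and a number $\eta=\eta(\varepsilon)\in(0,1/2]$ with the following property. Given $M$, $a$, $\lambda\ge2$ and $d_0\ge1$, one can choose $N$, $K$, $d_1\ge d_0$ and $c_0\in(0,1]$ so that, for all large $L$, the following hold on $[1,L-1]$:

(i) $B(1)<a$, and $B<-M$ where $z\le d_0$;

(ii) $B''\ge(\lambda-1)|B'|$ where $y\le d_1$;

(iii) $B''\ge\big(B+2\eta\psi(d)\big)|B'|$ where $y\ge d_1$;

(iv) $|B|\le C_0\psi(d)$, $\;c_0d^{-2}\le-B'\le C_0\psi(d)/d$, and $|\partial_LB|\le C_0|B'|$.

*Proof.* Throughout, $C$ denotes an absolute constant.

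*Elementary estimates.* The function $J(y)=y+K\sqrt y$ is concave, with $J'\ge1$ and $1/(2y)\le J'/J\le1/y$. Hence

$$
P''\ge\frac{2J'}J|P'|\ge\Big(P+\frac\varepsilon{2y}\Big)|P'|,\qquad |P'|\ge\frac1{2yJ}.
\tag{C5}
$$

Also $P\le2\min(1/y,1/K)$ and $|P^{(j)}|\le Cy^{-j}P$ for $j\le2$. For $\psi$, direct calculation gives

$$
\psi''\le\Big(\frac2z+\frac{3N}{8z^{3/2}}\Big)|\psi'|\le\Big(1-\frac\varepsilon3\Big)\psi|\psi'|.
\tag{C6}
$$

Since $E\le1/y$ and $|E'|\le1/y^2$ for $y\ge1$, the upper bounds on $|B|$ and $|B'|$ in (iv) follow from the definition of $B$. We also have

$$
\partial_LB=|\psi'(z)|+O(L^{-2}),
\tag{C7}
$$

with an absolute implied constant.

*Choice of parameters.* Below we take $\kappa\in(0,1/4)$ small and then $\eta$ small, both depending only on $\varepsilon$. Set $N=(M+1)d_0^{3/2}$. Choose $d_1\ge\max(d_0,N^2)$ so that $E(y)\le\eta/y$ for $y\ge d_1$. As $K$ and $L$ tend to infinity, $B$ tends to $E$ in $C^2[1,d_1]$. We can therefore fix $K$ so that (ii) and $B(1)<a$ hold for all large $L$. The choice of $N$ gives the other half of (i).

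Put $\hat c=B+2\eta\psi(d)$. Once $B'<0$ is known, (iii) means $B''+\hat cB'\ge0$. We treat three regions.

*Left region, $y\le\kappa L$.* Write $B=P+E+R$. For large $L$ and $j\le2$,

$$
|R^{(j)}|\le CL^{-1-j},\qquad |P'|\ge\frac1{4\kappa^2L^2}.
$$

For small $\kappa$, this gives $-B'\ge|P'|/2$. If $y\ge d_1$, then $\psi(y)\le4/y$, so $|\hat c|\le C/y$ and

$$
\hat c\le P+\frac{9\eta+C\kappa}y\le P+\frac\varepsilon{4y}\le\lambda.
$$

Thus $E''+\hat cE'\ge0$, and (C5) yields

$$
B''+\hat cB'\ge\frac\varepsilon{4y}|P'|-\frac C{yL^2}\ge0
$$

when $\kappa$ is small.

*Right region, $z\le\kappa L$.* Write $B=-\psi(z)+R$. Again $|R^{(j)}|\le CL^{-1-j}$ for large $L$. Since $|\psi'|\ge2/(\kappa L)^2$, we have $-B'\ge|\psi'|/2$. Moreover $|\hat c|\le C\psi$ and

$$
\hat c\le-(1-2\eta-C\kappa)\psi\le-(1-\varepsilon/6)\psi.
$$

By (C6), for small $\kappa$,

$$
B''+\hat cB'\ge\frac\varepsilon6\psi|\psi'|-\frac{C\psi}{L^2}\ge0.
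$$

*Middle region.* Now $\kappa$ is fixed. As $L\to\infty$, the function $LB_L(Lv)$ converges to $V(v)$ in $C^2[\kappa,1-\kappa]$, and $L\psi(d)$ converges uniformly to $(2+\varepsilon)/\min(v,1-v)$. These limits depend only on $\varepsilon$. The strict inequality in (C4) therefore gives (iii) for small $\eta=\eta(\varepsilon)$ and large $L$. The first identity in (C4) gives $-B'\ge1/(2d^2)$.

Together, the three lower bounds show that $-B'\ge c_0d^{-2}$ with $c_0=1/(4+4K)$. They also show that $|\psi'(z)|+L^{-2}\le C|B'|$. With (C7), this completes (iv). ∎

### C.3 Proof of Proposition C.1

*Constants.* Take $C_0$ and $\eta$ from Lemma C.2. Put $M_1=M(C_0+4)$ and $\lambda=M+M_1+2$. Let $C_1$ be the absolute constant identified below. Choose $d_0\ge16$ large enough for Lemma C.1 and for

$$
Me^{-\delta d}+M_1e^{-d/2}<\eta/d\qquad(d\ge d_0).
\tag{C8}
$$

Now take $B$ from Lemma C.2, and define the vertical shift

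$$
\Theta(L)=\frac4L\int_{L/2}^L\omega(L')\,dL'+2M\Big(\frac{L_0+1}L\Big)^2,\qquad L\ge L_0.
$$

Then $\Theta\ge2\omega$ and $|\Theta'|=O(M/L_0)$. Choose $L_0$ so large that the hypotheses and Lemma C.2 hold for $L\ge L_0$, and $|\Theta'|\le c_0$.

We claim that

$$
B_L(y)-\Theta(L)<u(L,y)<-B_L(L-y)+\Theta(L)
\tag{C9}
$$

for all $L\ge L_0$ and $1\le y\le L-1$. This is true for $L\le L_0+1$, because there $\Theta\ge2M$ and $B\le B(1)<M$.

*First contact.* Suppose that (C9) first fails at $(L_*,y_*)$. Both inequalities then hold weakly for $L\le L_*$. Set $(\varsigma,p)=(1,y_*)$ if the lower barrier is touched, and $(\varsigma,p)=(-1,z_*)$ if the upper barrier is touched. In either case,

$$
\varsigma u_*=B(p)-\Theta.
$$

By (C3) and (i), $p\ne1$. By $|u|\le M$ and (i), $L_*-p>d_0$. The contact point is therefore interior, and there

$$
u'=B'(p),\qquad \varsigma u''\ge B''(p).
$$

Because the contact is the first one, (iv) gives

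$$
\varsigma\,\partial_Lu\le|B'(p)|+|\partial_LB(p)|+|\Theta'|\le(1+C_0+d_*^2)|B'(p)|.
$$

Insert these relations into (C1), and use $z_*\ge d_*$. We obtain

$$
B''(p)\le\big(\varsigma c+M_1e^{-d_*/2}\big)|B'(p)|.
\tag{C10}
$$

If $p\le d_1$, this contradicts (ii) and the choice of $\lambda$. Hence $p>d_1$, and so $d_*\ge d_0$.

*Localization.* Put $\mu=\psi(d_*)+\Theta(L_*)$. On the rectangle $Q$ of Lemma C.1 we have $L\ge L_0$, $d\ge d_*/2$ and $\psi(d)\le3\psi(d_*)$. The shift $\Theta$ varies there by at most $e^{-d_*}\le\mu/\sqrt{d_*}$.

By (iv), both barriers in (C9) are therefore bounded on $Q$ by $C_1\mu$, and each varies on $Q$ by at most $C_1\mu/\sqrt{d_*}$. The constant $C_1$ depends only on $C_0$, so its use in the choice of $d_0$ is not circular. The two barriers together give $|u|\le C_1\mu$ on $Q$. The touched barrier gives $\varsigma(u-u_*)\ge-C_1\mu/\sqrt{d_*}$.

Lemma C.1 and (C2) now imply

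$$
\varsigma c\le B(p)-\Theta+\eta\big(\psi(d_*)+\Theta\big)+Me^{-\delta d_*}+\omega\le B(p)+\eta\psi(d_*)+Me^{-\delta d_*},
$$

where we used $\eta\le1/2$ and $\Theta\ge2\omega$. Combining this with (C8) and (C10) gives

$$
B''(p)<\big(B(p)+2\eta\psi(d_*)\big)|B'(p)|.
$$

This contradicts (iii), and (C9) follows.

*Conclusion.* With the parameters fixed, $B_L(y)=L^{-1}V(y/L)+O(d^{-3/2})$. Moreover,

$$
|L^{-1}V(y/L)-2U_L(y)|=\frac{\pi\varepsilon}{L\sin(\pi y/L)}\le\frac{\pi\varepsilon}{2d},\qquad \Theta(L)\le2\omega(L/2)+O(d^{-2}).
$$

Since $U_L(L-y)=-U_L(y)$ and $\pi/2<2$, the proposition follows from (C9). ∎

## Appendix D. Proofs of the phase results

### D.1 Proof of Theorem 4.2

Set $u=(A/D)(S-m_*)$. By (8), we have $m_*\in(0,1)$, and we can choose $m$ with

$$
\max(0,k_0-k_1)/A<m<1-m_*.
$$

Parts (ii) and (iii) of Lemma B.1 provide constants $x_-$, $C_+$ and $a\in(0,1]$ such that, for $t\ge1$,

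$$
u(t,x_-)\ge a,\qquad u(t,\log t+C_+)\le-a.
$$

Introduce the coordinates

$$
y=x-x_-+1,\qquad L=\log t+C_+-x_-+2.
$$

The two bounds become (C3). Equation (B1) becomes (C1) with $\alpha=e^{-C_+-1}D_t\,\tau g$, which is bounded above and away from zero on $x\ge x_-$.

Since $G-A=D-Am_*$, Lemma B.1(i) gives

$$
c=w*u+\Big(\frac D{D_t}-1\Big)(1+w*u)+O(e^{-\delta y}).
$$

As $|u|\le A/D$, condition (C2) holds for large $M$ with

$$
\omega(L)=\frac{1+A/D}{\inf_tD_t}\,\sup_{t'\ge t(L)}|D_{t'}-D|.
$$

Proposition C.1 therefore applies. Bounded shifts of $x$ and $\Lambda$ change $U_\Lambda(x)$ by $O(d^{-2})$. Also $t(L/2)$ is a constant multiple of $\sqrt t$, so it eventually exceeds $t^{1/3}$. Multiplying by $D/A$ and renaming $\varepsilon$ gives (9). ∎

### D.2 Proof of Corollary 4.1

For (i), let $t\to\infty$ in (9) at fixed large $x$, so that $U_\Lambda(x)\to1/x$. At continuity points of the limit,

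$$
\pi_\infty\big((e^x,\infty]\big)=m_*+\frac{2D}{Ax}+o(1/x).
$$

Monotonicity extends this to all $x$, and (10) follows.

The first claim in (ii) follows from (9) at $x=\log t-n$ and Lemma B.1(ii) at $x=\log t+n$.

For the density, let $\bar\rho(x)=t^{-1}\int_t^{2t}\rho_{t'}(x)\,dt'$. Theorem 4.2 and the exponential decay of $w$ give $|c|\le C/d$ on this time interval. Averaging (B1) in time, and using $0\le S\le1$ and $1/(tg)=O(e^{-d})$, we obtain

$$
|\bar\rho'|\le C\bar\rho/d+Ce^{-d}.
$$

Fix $\kappa\in(0,1/2)$. By Gronwall's inequality, for $x\le x'\le x+\kappa d$,

$$
\bar\rho(x')=e^{O(\kappa)}\bar\rho(x)+O(e^{-d/3}).
$$

On the other hand, (9) gives

$$
\int_x^{x+\kappa d}\bar\rho(x')\,dx'=\frac{2D}A\,\kappa d\,|U_\Lambda'(x)|\,e^{O(\kappa)}+o(1/d).
$$

We have $|U_\Lambda'|\asymp d^{-2}$. Letting $d\to\infty$ and then $\kappa\to0$ shows that $\bar\rho\sim(2D/A)|U_\Lambda'|$. Since $\bar p_t(\tau)=\bar\rho(\log\tau)/\tau$, this is (11). ∎

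### D.3 Proof of Proposition 4.1

Fix $\varepsilon\in(0,1)$. By Lemma B.1(iii), there is $x_-<0$ with $S_t(x_-)\ge1-\varepsilon$ for all $t$. For a continuous function $\bar c$, put

$$
\Phi(x,x_1)=\int_x^{x_1}\exp\Big(-\int_0^v\bar c\Big)\,dv.
$$

Then $\Phi''+c\Phi'=(\bar c-c)|\Phi'|$. So $\Phi$ is a subsolution of (B1) if $c\le\bar c$, and a supersolution if $c\ge\bar c$.

On a bounded interval, (B1) is uniformly parabolic with bounded drift, so solutions with zero boundary values decay to zero. Consequently, if $c\le\bar c$, the linear maximum principle gives

$$
\liminf_{t\to\infty}S_t(x)\ge(1-\varepsilon)\frac{\Phi(x,x_1)}{\Phi(x_-,x_1)}\qquad(x_-\le x<x_1).
\tag{D1}
$$

If $G\le D$, Lemma B.1(i) allows $\bar c=Ce^{-\delta x}$. The ratio in (D1) then tends to one as $x_1\to\infty$. This proves (ii).

If $G>D+A$, the same lemma gives

$$
c=\beta+(A/D)\,w*S_t+O(e^{-\delta x}).
$$

Take first $\bar c=\beta-Ce^{-\delta x}\le c$. A large multiple of the supersolution $\Phi(\cdot,\infty)$ dominates $S$ initially and at $x_-$. Since $S$ vanishes at $+\infty$ locally uniformly in time, this multiple dominates $S$ at all times. Hence $S_t(x)\le Ce^{-\beta x}$.

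It follows that $c\le\beta+Ce^{-\delta'x}$ for some $\delta'>0$. Using this function as $\bar c$ in (D1), and letting $x_1\to\infty$, gives the lower bound in (i). ∎
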